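# Tight iteration complexity of filter sequential cubic regularisation with exact Hessians and no correction steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive regularisation with cubics (ARC) finds an $\epsilon$-critical point of an unconstrained problem in $O(\epsilon^{-3/2})$ iterations. We determine how much of this rate survives under equality constraints when steps come from the linearized constraints, receive no second-order correction, and are judged by the objective and the constraint violation. We assume bounded Lipschitz derivatives, uniformly regular constraints, an objective bounded below and a feasible start. The methods use exact Lagrangian Hessians, achieve Cauchy decrease and keep the regularisation parameter bounded away from zero. For a filter with margin $\gamma\in[0,1/2]$ and nonmonotonicity level $M\ge1$, the best possible worst-case number of accepted steps is
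$$\Theta\big(\epsilon^{-3/2}+M^{-1/2}\epsilon^{-7/4}+\gamma M^{-1}\epsilon^{-2}\big).$$
For an ordinary filter the exponent is therefore 2 with a fixed margin and 7/4 at best. The lower bound needs only three variables and, with $\gamma=0$, also covers fixed penalty functions. The upper bound is attained by an algorithm that is given a bound on the problem constants and uses $O(\log(1/\epsilon))$ function values per step.

**Keywords** nonlinear constrained optimization · cubic regularisation · filter methods · worst-case complexity · Maratos effect

**Mathematics Subject Classification (2020)** 65K05 · 90C30 · 90C55 · 90C60

## 1 Introduction

A method for nonlinear constrained optimization has a rule that proposes steps and a rule that accepts them. Its worst-case complexity is usually attributed to the first rule. We show that the second can change the exponent.

The filter of Fletcher and Leyffer [11] accepts a point if it improves either the objective or the constraint violation relative to earlier iterates. Global convergence is known for trust region [10] and line search [23] versions. Like exact penalty functions, filters can reject good steps near a solution [12,16]. This is the Maratos effect, and Yuan [24] showed that it can reduce a nonsmooth trust region method to linear convergence. The usual remedies are second-order corrections, nonmonotone tests [18,21], and a Lagrangian in place of the objective [20,22]. They are mostly viewed as devices for fast local convergence.

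Cubic regularisation is valued for its global rate. Without constraints it needs $O(\epsilon^{-3/2})$ iterations [5,17], which is optimal [2], whereas steepest descent can need essentially $\epsilon^{-2}$ [3]. With equality constraints, bounds are known for two-phase methods [6,7] and for Fletcher's augmented Lagrangian [13]. The closest complexity result is that of Dimou and O'Neill [8], who obtain $O(\epsilon^{-3/2})$ for a composite step cubic method with second-order corrections. Pei, Song and Zhu [19] combined uncorrected cubic steps with a filter in their algorithm FsARC. They proved that a subsequence converges to a critical point, but gave no rate.

In this paper, we ask whether any method of this design inherits the rate of ARC. For the class of Section 2, which uses exact Hessians and a positive lower bound on the regularisation parameter, the answer is no. Under Assumptions G of Section 3, the best worst-case number of accepted steps has the order of
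$$\mathcal N(\epsilon,M,\gamma)\overset{\rm def}{=}\epsilon^{-3/2}+M^{-1/2}\epsilon^{-7/4}+\gamma M^{-1}\epsilon^{-2},\tag{1}$$
where $\gamma$ is the filter margin and $M=1$ gives an ordinary filter. The lower bound holds even if the regularisation parameters and step sizes are chosen with full knowledge of the problem. A nonmonotone test recovers $\epsilon^{-3/2}$ only when $M$ is at least of order $\epsilon^{-1/2}$.

The mechanism is as follows. After a step on the linearized constraints, the constraint value is quadratic in that step. The objective then resembles a total energy, with the Lagrangian as its potential part and the constraint term as its kinetic part. The filter prevents this energy from growing, so steps can lengthen only gradually. The margin acts as friction, and a step in a direction without constraint curvature erases the kinetic part. Our hard problem erases it repeatedly, and our algorithm retains as much of it as possible.

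Energy arguments and the exponent 7/4 are familiar from accelerated gradient methods [1,15], although our steps have no momentum term. Our potential is Fletcher's augmented Lagrangian [9], and the use of a long shallow slope in lower bounds follows [3].

Section 2 defines the class of methods and states the algorithm. Section 3 proves the matching bounds. Section 4 treats FsARC with arbitrary matrices and a Lagrangian filter, and Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the norms it induces. A subscript $k$ denotes evaluation at $x_k$. The letters $C$ and $\kappa$ denote positive constants that may change between lines. These constants, and the meaning of "sufficiently small $\epsilon$", depend only on the numbers $L$ and $\sigma_{\min}$ introduced below.

## 2 Filter sequential ARC algorithms

We describe the steps, then the acceptance tests, and finally the algorithm. The problem is
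$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\tag{2}$$
with $c:\mathbb R^n\to\mathbb R^m$ and $m<n$. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and let the columns of $N$ be an orthonormal basis of the null space of $A$. With $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$, put
$$h=\|c\|,\qquad \chi=\|N^Tg\|,\qquad \lambda(x)=(AA^T)^{-1}Ag,\qquad \ell(x)=\mathcal L(x,\lambda(x)).$$
As in the stopping test of [19], a point is *$\epsilon$-critical* if $h\le\epsilon$ and $\chi\le\epsilon$. The index $k$ counts accepted steps only.

Let $H_k=\nabla^2_{xx}\mathcal L(x_k,\lambda(x_k))$. The normal step is $n_k=-A_k^T(A_kA_k^T)^{-1}c_k$. The tangential step is $t_k=N_kp_k$, where $p_k$ comes from the model
$$m_k(p)=p^Tg_k^N+\tfrac12p^TH_k^Np+\tfrac13\sigma_k\|p\|^3,\qquad g_k^N=N_k^T(g_k+H_kn_k),\quad H_k^N=N_k^TH_kN_k.$$
We require only the Cauchy condition of [4],
$$m_k(p_k)\le\min_{a\ge0}m_k(-ag_k^N),\tag{3}$$
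and we allow a line search:
$$x_{k+1}=x_k+\alpha_k(n_k+t_k),\qquad \alpha_k\in(0,1],\quad \sigma_k\in[\sigma_{\min},\infty].\tag{4}$$
Here $\sigma_{\min}>0$ is fixed. The value $\sigma_k=\infty$ means $t_k=0$, which gives a Gauss–Newton restoration step.

Fix $\gamma\in[0,1/2]$ and an integer $M\ge1$. We say that $x_j$ *blocks* a point $y$ if
$$h(y)>(1-\gamma)h_j\quad\text{and}\quad f(y)>f_j-\gamma h_j.\tag{5}$$
A run satisfying (3) and (4) is *admissible* if it obeys one of the following two rules.

**(F1)** No iterate is blocked by each of $M$ consecutive earlier iterates.

**(F2)** Here $M=1$. At every step, either $f_{k+1}\le f_k$ or $x_k$ is added to the filter. Neither $x_k$ nor any iterate added so far blocks $x_{k+1}$.

Rule (F2) is the mechanism of [10,19]. Rule (F1) with $\gamma=0$ also covers merit functions. Let $\Phi(h,f)$ be a fixed function that increases strictly when both arguments do, such as $f+\pi h$ with $\pi\ge0$. Suppose that $\Phi_{k+1}\le\max_{k-M<j\le k}\Phi_j$, as in [14]. This maximum is then nonincreasing in $k$. Hence, among any $M$ consecutive iterates, the one with the largest $\Phi$ blocks no later iterate.

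Our algorithm uses global minimizers of the model. By [4, Theorem 3.1], $p$ is a global minimizer for the parameter $\sigma$ if and only if
$$(H_k^N+\nu I)p=-g_k^N,\qquad H_k^N+\nu I\succeq0,\qquad \nu=\sigma\|p\|.\tag{6}$$
If $H_k^N+\nu I$ is singular, we take the null-space component of $p$ to be a nonnegative multiple of one eigenvector, fixed during the iteration. Let $t_k(\tau)$ be the resulting tangential step for $\sigma=\tau^{-2}$, with $t_k(0)=0$, and put $y_k(\tau)=x_k+n_k+t_k(\tau)$.

Following the counting idea of [21], we call a trial point *acceptable* if fewer than $M$ of $x_0,\dots,x_k$ block it.

**Algorithm 1: Sequential ARC with steps to the filter boundary.**

**Step 0.** Given $x_0,\epsilon,\gamma,M$ and the constant $\bar\sigma$ of Lemma 2, set $k=0$ and $\bar\tau=\bar\sigma^{-1/2}$.

**Step 1.** Stop if $x_k$ is $\epsilon$-critical.

**Step 2.** If $y_k(\bar\tau)$ is acceptable, set $x_{k+1}=y_k(\bar\tau)$, call this iterate *full*, and go to Step 5.

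**Step 3.** Set $\tau_-=0$ and $\tau_+=\bar\tau$. While $\|t_k(\tau_+)-t_k(\tau_-)\|>\epsilon^3$, let $\tau=(\tau_-+\tau_+)/2$, and replace $\tau_-$ by $\tau$ if $y_k(\tau)$ is acceptable and $\tau_+$ by $\tau$ otherwise.

**Step 4.** Set $x_{k+1}=y_k(\tau_-)$ and call this iterate *tight*.

**Step 5.** Increase $k$ by one and go to Step 1.

## 3 Worst-case complexity

**Assumptions G.** The following hold for a constant $L\ge1$.

**(G1)** The functions $f$ and $c$ are twice differentiable on $\mathbb R^n$. Their first and second derivatives have norm at most $L$, and their second derivatives are $L$-Lipschitz.

**(G2)** The smallest singular value of $A(x)$ is at least $1/L$ on $\Omega=\{x:h(x)\le1/L\}$.

**(G3)** We have $c(x_0)=0$, and $f\ge f(x_0)-L$ on $\Omega$.

These assumptions are in force throughout Sections 3.1 and 3.2.

### 3.1 Preliminary results

Consider a trial point $y=y_k(\tau)$ at $x=x_k$, and omit the index $k$. Write
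$$h=h(x),\qquad s=\|t\|,\qquad \mu=\|g^N+H^Np\|.$$
By (6), $\mu=\sigma s^2$ when $\tau>0$.

**Lemma 1** *There is $C_1\ge1$, depending only on $L$, such that $\|\lambda\|\le C_1$ on $\Omega$ and the following holds. If $h$ and $\tau$ are small enough in terms of $L$, then $s\le C_1\tau$ and*
$$h(y)\le C_1(s^2+h^2),\tag{7}$$
$$\chi(y)\le\mu+C_1(s^2+h^2),\tag{8}$$
$$\ell(y)\le\ell(x)-\tfrac12\mu s+C_1(s^3+h^2).\tag{9}$$

*Proof* On $\Omega$, the multiplier $\lambda$, its derivative and $H$ are bounded in terms of $L$, and $\|n\|\le Lh$. Since $\sigma s^2=\mu\le C(1+s)$, we have $s\le C\tau$ for small $\tau$. Thus $d=n+t$ is small and the segment $[x,y]$ lies in $\Omega$. The identity $c+Ad=0$ gives (7).

Put $\lambda=\lambda(x)$, so that $\nabla_x\mathcal L(x,\lambda)=NN^Tg$. With $\zeta=(AA^T)^{-1}AHd=O(\|d\|)$,
$$\nabla_x\mathcal L(y,\lambda)=N(g^N+H^Np)+A(x)^T\zeta+O(\|d\|^2).$$
Replacing $A(x)$ by $A(y)$ changes only the remainder. Multiplication by $N(y)^T$ then gives (8).

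Finally, $\ell(y)-\mathcal L(y,\lambda)=-(\lambda(y)-\lambda)^Tc(y)=O(\|d\|^3)$. Hence
$$\ell(y)-\ell(x)=p^Tg^N+\tfrac12p^TH^Np+\tfrac12n^THn+O(\|d\|^3).$$
The first two terms vanish if $\tau=0$. Otherwise, by (6), they sum to $-\frac12p^T(H^N+\nu I)p-\frac12\mu s\le-\frac12\mu s$. This proves (9). ∎

Define
$$V=\ell+(C_1+2)h^2,\qquad C_2=8(C_1+1).$$
On $\Omega$ we have
$$|V-f|\le2(C_1+1)h.\tag{10}$$
The next lemma shows that every trial step decreases $V$, whether or not the filter accepts it.

**Lemma 2** *There are $\bar h\in(0,1/L]$ and $\bar\sigma\ge\max\{1,\sigma_{\min}\}$, depending only on $L$ and $\sigma_{\min}$, with $C_1\bar h\le1/4$ and the following property. If $h\le\bar h$ and $\tau\le\bar\sigma^{-1/2}$, then Lemma 1 applies, $s\le\bar h$, $h(y)\le\bar h$, and*
$$V(x)-V(y)\ \ge\ \tfrac14\mu s+h^2\ \ge\ C_1C_2\,h(y)^2.\tag{11}$$

*Proof* Within the range of Lemma 1, choose $\bar h$ with $2C_1^3C_2\bar h\le1$. Then choose $\bar\sigma\ge\max\{\sigma_{\min},4(C_1+1),C_1^2/\bar h^2\}$. This gives $s\le\bar h$. By (7), $h(y)\le2C_1\bar h^2\le\bar h$ and
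$$C_1C_2h(y)^2\le2C_1^3C_2(s^4+h^4)\le s^3+h^2.$$
Also $(C_1+1)s^3\le\mu s/4$, so the second inequality in (11) holds. Since $C_1+2\le C_1C_2$, (9) yields
$$V(y)\le\ell(x)-\tfrac12\mu s+(C_1+1)(s^3+h^2)\le V(x)-\tfrac14\mu s-h^2.\qquad∎$$

By induction, the iterates of Algorithm 1 satisfy $h_k\le\bar h$, and $V_k$ is nonincreasing. We now show that short steps are never blocked.

**Lemma 3** *If a trial point of Algorithm 1 is blocked by some iterate, then $s>0$ and $\mu<8C_1C_2s$.*

*Proof* Let $x_j$ block $y$. Then $h_j<2h(y)$, so (5) and (10) give
$$V_j-V(y)<\gamma h_j+2(C_1+1)(h_j+h(y))\le C_2h(y).\tag{12}$$
If $j=k$, then $C_1h_k^2\le h_k/4\le h(y)/2$, and (7) gives $h(y)\le2C_1s^2$. If $j<k$, then $V_j\ge V_{k-1}\ge V_k+C_1C_2h_k^2$ by (11), while $C_2h(y)\le C_1C_2(s^2+h_k^2)$. In both cases, (11) and (12) imply
$$\tfrac14\mu s\le V_k-V(y)<2C_1C_2s^2.\qquad∎$$

In particular, $y_k(0)$ is acceptable. Every iterate of Algorithm 1 is therefore acceptable, and the run satisfies (F1).

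**Lemma 4** *Step 3 ends after $O(\log(1/\epsilon))$ bisections.*

*Proof* It suffices to prove
$$\|t(\tau_2)-t(\tau_1)\|^2\le4C_1^2(\tau_2-\tau_1)\qquad(0\le\tau_1<\tau_2\le\bar\tau).$$
For $\tau_1=0$ this follows from Lemma 1. Otherwise let $p_i,s_i,\nu_i$ correspond to $\tau_i$, and use an eigenbasis of $H^N$ containing the fixed eigenvector.

If $\nu_1<\nu_2$, then (6) gives $s_1\ge s_2$, and so $\nu_1=s_1/\tau_1^2\ge s_2/\tau_2^2=\nu_2$, a contradiction. Hence $\nu_1\ge\nu_2$, that is, $s_1\ge(\tau_1/\tau_2)^2s_2$. By (6) and the convention in the singular case, each coordinate of $p_1$ lies between zero and the corresponding coordinate of $p_2$. Therefore
$$\|p_2-p_1\|^2\le s_2^2-s_1^2\le4s_2^2(\tau_2-\tau_1)/\tau_2.$$
The claim follows from $s_2\le C_1\tau_2$ and $\tau_2\le1$. ∎

### 3.2 Upper bound

We first bound the progress of one step. For a tight iterate, the bound improves as the constraint violation grows.

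**Lemma 5** *Let $\epsilon$ be sufficiently small, and suppose that $x_{k+1}$ is not $\epsilon$-critical. Then*
$$V_k-V_{k+1}\ge\begin{cases}\kappa\epsilon^{3/2}&\text{if $x_{k+1}$ is full},\\[2pt] \kappa\epsilon\sqrt{h_{k+1}+\epsilon^2}&\text{if $x_{k+1}$ is tight}.\end{cases}$$

*Proof* Put $D=V_k-V_{k+1}$. From (7), (8) and $s^2\le\mu$ we get $\epsilon\le2C_1(\mu+h_k^2)$. If $h_k^2\ge\epsilon/(4C_1)$, then $D\ge\epsilon/(4C_1)$ by (11), and both bounds hold. We may thus assume that $\mu\ge\epsilon/(4C_1)$, which gives $D\ge\kappa\epsilon s$.

For a full iterate, $s=\sqrt{\mu/\bar\sigma}\ge\kappa\sqrt\epsilon$, as required.

For a tight iterate, let $s'$ and $\mu'$ belong to the rejected point $y_k(\tau_+)$. Then $|s'-s|\le\epsilon^3$ and $|\mu'-\mu|\le C\epsilon^3$. Lemma 3 gives $s'\ge\kappa\epsilon$. Hence $s\ge\kappa\epsilon$ and $D\ge\kappa\epsilon^2$. Using (7) and $h_k^2\le D$, we obtain
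$$h_{k+1}+\epsilon^2\le C(s^2+h_k^2)\le C(D^2/\epsilon^2+D)\le CD^2/\epsilon^2.\qquad∎$$

The next lemma is the main step of the upper bound. Along tight iterates, the decrease in $V$ accumulates as constraint violation, and Lemma 5 turns this into acceleration.

**Lemma 6** *Let $\epsilon$ be sufficiently small. Let $M'\le M$ and $q\le2\epsilon^{-1/4}$ be positive integers with $\gamma q\le3/2$. If none of $x_{k+1},\dots,x_{k+M'q}$ is $\epsilon$-critical, then*
$$V_k-V_{k+M'q}\ge\kappa\min\{M'\epsilon^{3/2},\ (M'q\epsilon)^2\}.$$

*Proof* If at least $M'/2$ of these iterates are full, Lemma 5 gives the result. Assume that fewer are full, and let $x_i$ be a tight one.

Within distance $\epsilon^3$ of $x_i$ there is a point blocked by at least $M'$ iterates $x_j$ with $j<i$. More than $M'/2$ of these are tight or have $j\le k$. The smallest such index satisfies $j<i-M'/2$. With $\omega=L\epsilon^3$, (5) gives
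$$h_j\le\frac{h_i+\omega}{1-\gamma},\qquad f_j\le f_i+\omega+\gamma h_j.\tag{13}$$
If $j>k$, repeat the argument at $x_j$. This produces a chain $i=i_0>i_1>\dots>i_P$ with $i_P\le k$ and $P\le2q$, and (13) holds on each link.

Since $\gamma P\le3$ and $\gamma\le1/2$, we have $(1-\gamma)^{-P}\le e^6$. Also $P\omega\le C\epsilon^2$. Iterating (13) therefore gives
$$\max_l h_{i_l}\le C(h_i+\epsilon^2),\qquad f_{i_P}\le f_i+C(h_i+\epsilon^2).$$
By (10) and the monotonicity of $V$,
$$E_i\overset{\rm def}{=}V_k-V_i\le V_{i_P}-V_i\le C(h_i+\epsilon^2).$$
Lemma 5 now shows that $E_i>0$ and $E_i-E_{i-1}\ge\kappa\epsilon\sqrt{E_i}$. Hence $\sqrt{E_i}-\sqrt{E_{i-1}}\ge\kappa\epsilon/2$. There are at least $M'q/2$ tight indices, and $E_i$ is nondecreasing at the others. Summation completes the proof. ∎

**Theorem 1** *Suppose that Assumptions G hold and $\epsilon$ is sufficiently small. For all $M\ge1$ and $\gamma\in[0,1/2]$, Algorithm 1 generates an admissible run and stops within $C\mathcal N(\epsilon,M,\gamma)$ iterations. Each iteration evaluates the derivatives once and the functions $O(\log(1/\epsilon))$ times.*

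*Proof* With the convention $1/0=\infty$, take
$$M'=\min\{M,\lceil\epsilon^{-1/2}\rceil\},\qquad q=\big\lceil\min\{M'^{-1/2}\epsilon^{-1/4},1/\gamma\}\big\rceil.$$
By (G3) and (10), the total decrease of $V$ is at most $C$. Apply Lemma 6 to consecutive groups of $M'q$ iterations. The number of iterations is then at most
$$M'q+Cq\epsilon^{-3/2}+\frac{C}{M'q\epsilon^2}\le C\mathcal N(\epsilon,M',\gamma)\le3C\mathcal N(\epsilon,M,\gamma).$$
The other statements follow from Lemmas 3 and 4. ∎

The same proof allows any starting point with $h(x_0)\le\bar h$.

### 3.3 Lower bound

The hard problem has a cylinder as its feasible set. The descent direction alternates between the axis, along which the cylinder is flat, and an oblique direction, along which it is curved.

Write $x=(u,r\cos\theta,r\sin\theta)\in\mathbb R^3$, with the orthonormal frame $e_u,e_r,e_\theta$. Fix four smooth functions of one variable with the following properties.

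- $\psi$ is nondecreasing, equals $r-1$ for $|r-1|\le1/2$, and is constant for $r\le1/4$ and for $r\ge2$.
- $\beta$ equals 1 for $|r-1|\le1/2$ and 0 for $|r-1|\ge3/4$.
- $G(v)=-v$ for $|v|\le2$, $|G'|\le1$, and $G'(v)=0$ for $|v|\ge3$.
- $F$ is $2\pi$-periodic, $|F'|\le1/4$, $F'=0$ on $[0,2]$, and $F'=1/4$ on $[3,4]$.

Let $K\ge\max\{1,80/\sqrt{\sigma_{\min}}\}$ be a constant to be fixed in Lemma 7, and let $\epsilon\le\min\{K^{-2},\sigma_{\min}/16\}$. Put
$$\delta=1\ \text{ if }KM\sqrt\epsilon>1,\qquad \delta=1\big/\big\lfloor1/(KM\sqrt\epsilon)\big\rfloor\ \text{ otherwise}.$$
Then $1/\delta$ is an integer and $K\sqrt\epsilon\le\delta\le1$. With $\xi=(u+\theta)/\delta$, define
$$c=\psi(r),\qquad U=2G(\epsilon u)+2\epsilon\delta\,\beta(r)F(\xi),\qquad f=U+c,\qquad x_0=(0,1,0).\tag{14}$$
The function $U$ is single valued because $1/\delta$ is an integer. For $j=1,2,3$, its $j$th derivative is bounded by an absolute multiple of $\epsilon\delta^{1-j}\le1$. Hence (14) satisfies Assumptions G with an absolute constant $L_0$.

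Consider the region
$$\mathcal D=\{0\le u\le2/\epsilon,\ \ 0\le r-1\le8\epsilon/\sigma_{\min}\}.$$
In $\mathcal D$ we have $h=r-1$, $f=U+h$, $A=e_r^T$ and
$$\nabla U=2\epsilon\big[(F'(\xi)-1)e_u+r^{-1}F'(\xi)e_\theta\big].\tag{15}$$
It follows that $\lambda=1$, $H=\nabla^2U$, $n=-he_r$ and $\chi=\|\nabla U\|\in[3\epsilon/2,3\epsilon]$. In particular, $\mathcal D$ contains no $\epsilon$-critical point.

We follow $\theta$ continuously along the steps from $\theta_0=0$, so that $\xi_k$ is a real number. In this subsection, $s_k=\alpha_k\|t_k\|$.

**Lemma 7** *If $K$ is large enough in terms of $\sigma_{\min}$, every sequence satisfying (3) and (4) on problem (14) has the following properties. As long as $\xi_0,\dots,\xi_k\le1/(2\epsilon\delta)$, the point $x_{k+1}$ lies in $\mathcal D$, and*

*(i) $s_k\le4\alpha_k\sqrt{\epsilon/\sigma_{\min}}$, $\ s_k/2\le\delta(\xi_{k+1}-\xi_k)\le2s_k$, and $|U_{k+1}-U_k|\le3\epsilon s_k$;*

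*(ii) $h_{k+1}=(1-\alpha_k)h_k$ if $\xi_k\in[0,2]$ modulo $2\pi$;*

*(iii) $h_{k+1}\ge s_k^2/75$ if $\xi_k\in[3,4]$ modulo $2\pi$.*

*Proof* We use induction, so let $x_k\in\mathcal D$. The constants in this proof do not depend on $K$. We have $\|H_k\|\le C\sqrt\epsilon/K$ and $\|H_kn_k\|\le C\epsilon^{3/2}/K$. Thus $\epsilon\le\|g_k^N\|\le4\epsilon$ for large $K$.

Suppose that $\sigma_k<\infty$. Put $\hat g=g_k^N/\|g_k^N\|$ and substitute $p=(\|g_k^N\|/\sigma_k)^{1/2}v$. The model becomes a positive multiple of
$$\hat g^Tv+\tfrac12v^TEv+\tfrac13\|v\|^3,\qquad E=H_k^N\big/\sqrt{\sigma_k\|g_k^N\|},\quad\|E\|\le C/K.$$
By (3), its value at the scaled step $v_k$ is at most its value at $-\hat g$. This bounds $v_k$ when $\|E\|\le1$. For $E=0$, the unique minimizer is $-\hat g$. Hence $v_k=-\hat g$ if $E=0$, and by compactness $\|v_k+\hat g\|\to0$ uniformly as $\|E\|\to0$.

We can therefore fix $K$ so that $\|t_k\|\le4\sqrt{\epsilon/\sigma_{\min}}\le1$ and $t_k/\|t_k\|$ is within $1/100$ of $-\nabla U_k/\|\nabla U_k\|$. Write $\alpha_kt_k=ae_u+be_\theta$. In (15), the ratio of the angular to the axial component is at most $1/3$ in modulus, and it is at least $2/9$ in modulus when $F'=1/4$. Thus
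$$0.9s_k\le a\le s_k,\qquad|b|\le s_k/3,\qquad |b|\ge s_k/5\ \text{ in case (iii)}.$$
In case (ii), $H_k=0$ and $\nabla U_k=-2\epsilon e_u$, so $b=0$. These relations are trivial if $\sigma_k=\infty$.

With $r'=1+(1-\alpha_k)h_k$, the new point is given by
$$u_{k+1}=u_k+a,\qquad\theta_{k+1}=\theta_k+\arctan(b/r'),\qquad r_{k+1}=\sqrt{r'^2+b^2}.$$
This gives the bounds on $\xi_{k+1}-\xi_k$, and
$$b^2/3\le r_{k+1}-1\le(1-\alpha_k)h_k+b^2/2\le8\epsilon/\sigma_{\min}.$$
Moreover, $0\le u_{k+1}\le\sum_{i\le k}s_i\le2\delta\xi_k+1\le2/\epsilon$. Hence $x_{k+1}\in\mathcal D$, and (ii) and (iii) follow. Finally,
$$|U_{k+1}-U_k|\le2\epsilon a+\tfrac12\epsilon\delta(\xi_{k+1}-\xi_k)\le3\epsilon s_k.\qquad∎$$

The acceptance test now enters. It prevents the violation, and with it the step length, from recovering after a flat stretch.

**Theorem 2** *Let $\epsilon$ be sufficiently small in terms of $\sigma_{\min}$, and let $M\ge1$ and $\gamma\in[0,1/2]$. On problem (14), every admissible run takes at least $\kappa\mathcal N(\epsilon,M,\gamma)$ steps to reach an $\epsilon$-critical point, where $\kappa$ depends only on $\sigma_{\min}$.*

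*Proof* Consider a run that reaches such a point. By Lemma 7, $\xi_k$ must first exceed $1/(2\epsilon\delta)$, and by part (i) this takes at least $\kappa\epsilon^{-3/2}$ steps. If $KM\sqrt\epsilon>1$, then $\mathcal N\le C\epsilon^{-3/2}$ and we are done. Otherwise $KM\sqrt\epsilon\le\delta\le2KM\sqrt\epsilon$, and part (i) gives
$$0\le\xi_{k+1}-\xi_k\le\frac{\alpha_k}{10M},\qquad|U_k-U_j|\le6\epsilon\delta(\xi_k-\xi_j)\quad(j\le k).\tag{16}$$
Since $f=U+h$ on $\mathcal D$,
$$h_k\le(1-\gamma)h_j+|U_k-U_j|\quad\text{whenever $x_j$ does not block $x_k$}.\tag{17}$$

Consider the periods $[2\pi l,2\pi(l+1)]$ contained in $[0,1/(2\epsilon\delta)]$. There are at least $\kappa/(\epsilon\delta)$ of them. Let $a_l$ be the first index with $\xi_k\ge2\pi l$, and $a_l'$ the first with $\xi_k\ge2\pi l+1$.

*The flat stretch.* By (16), $\sum_{a_l\le k<a_l'}\alpha_k\ge9$. Also, the $M$ indices in $J=\{a_l',\dots,a_l'+M-1\}$ have $\xi_j\le2\pi l+2$. Lemma 7(ii) therefore gives $h_j\le h_{a_l}/2$ for $j\in J$. We claim that
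$$h_k\le h_{a_l}/2+36\epsilon\delta\qquad(\max J<k\le a_{l+1}).$$
Note that $\xi$ increases by less than 6 between the indices $a_l'$ and $a_{l+1}$.

Under (F1), some $x_j$ with $j\in J$ does not block $x_k$, and the claim follows from (16) and (17).

Under (F2), put $j=a_l'$. Let $i$ be the first index in $[j,k)$ that is added to the filter, or $i=k$ if there is none. Then $f_i\le f_j$, so $h_i\le h_j+|U_i-U_j|$. By (17), $h_k\le h_i+|U_k-U_i|$, and the claim again follows from (16).

Since $h_0=0$, induction on $l$ yields
$$h_k\le72\epsilon\delta\qquad(\max J<k\le a_{l+1}).\tag{18}$$

*The curved stretch.* Let $k_1,\dots,k_1+T-1$ be the indices with $\xi_k\in[2\pi l+3,2\pi l+4]$. By (16) and Lemma 7, they satisfy
$$\sum_ks_k\ge\delta/4,\qquad s_k^2\le75h_{k+1}.\tag{19}$$
Together with (18), this gives
$$T\ge\kappa\sqrt{\delta/\epsilon}.\tag{20}$$

*The margin.* Suppose that $\gamma>0$. For $k_1+M\le k<k_1+T$, put $\hat h=\max\{h_{k-M+1},\dots,h_{k+1}\}$. Under either rule, one of $x_{k-M+1},\dots,x_k$ does not block $x_{k+1}$. Thus (17), (19) and Lemma 7(i) give
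$$h_{k+1}\le(1-\gamma)\hat h+26M\epsilon\sqrt{\hat h}.$$
Let $B=(52M\epsilon/\gamma)^2$. If $\hat h>B$, then $h_{k+1}\le(1-\gamma/2)\hat h$, so $\hat h$ is attained at an index at most $k$. In all cases,
$$h_{k+1}\le\max\Big\{B,\ (1-\gamma/2)\max_{k-M<j\le k}h_j\Big\}.$$
Starting from (18), induction gives
$$h_{k_1+i+1}\le\max\{B,\ 72\epsilon\delta(1-\gamma/2)^{\lfloor i/M\rfloor}\}\qquad(0\le i<T).$$
Sum the square roots and use (19). This yields
$$\delta\le\frac{CM}{\gamma}\big(T\epsilon+\sqrt{\epsilon\delta}\big).$$
By (20), $\sqrt{\epsilon\delta}\le CT\epsilon$. Therefore
$$T\ge\kappa\gamma\delta/(M\epsilon),\tag{21}$$
which also holds trivially for $\gamma=0$.

Multiply (20) and (21) by the number of periods. Since $\delta\le2KM\sqrt\epsilon$, we obtain the lower bounds $\kappa M^{-1/2}\epsilon^{-7/4}$ and $\kappa\gamma M^{-1}\epsilon^{-2}$. Together with the first bound, they prove the theorem. ∎

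Theorems 1 and 2 combine into the main result.

**Theorem 3** *Fix $L\ge L_0$ and $\sigma_{\min}>0$. Consider all methods that generate admissible runs, as defined in Section 2, on problems satisfying Assumptions G. For sufficiently small $\epsilon$, the least possible worst-case number of accepted steps needed to reach an $\epsilon$-critical iterate is*
$$\Theta\big(\epsilon^{-3/2}+M^{-1/2}\epsilon^{-7/4}+\gamma M^{-1}\epsilon^{-2}\big),$$
*uniformly in $M\ge1$ and $\gamma\in[0,1/2]$. The upper bound is independent of $n$ and $m$, and the lower bound holds for $n=3$ and $m=1$.*

## 4 Consequences for related algorithms

FsARC [19] permits approximate Hessians and arbitrarily small $\sigma_k$, so Theorem 2 does not cover all of its runs. For a fixed positive margin and unit step sizes, neither restriction is needed.

**Proposition 1** *Let $0<\gamma<1$ and $0<\epsilon\le\gamma/24$. There is a problem with $n=3$ and $m=2$ that satisfies Assumptions G with an absolute constant and has the following property. If $A_k(x_{k+1}-x_k)+c_k=0$ and $x_k$ does not block $x_{k+1}$ for every $k$, then at least $\gamma\epsilon^{-2}/6$ steps are needed to reach an $\epsilon$-critical point.*

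*Proof* For $x=(u,z)\in\mathbb R\times\mathbb R^2$ and $w(u)=(\cos u,\sin u)$, take
$$c=z-w(u),\qquad f=3G(\epsilon u)+\sqrt{1+\|z\|^2},\qquad x_0=(0,w(0)).$$
The null space of $A$ is spanned by $(1,w')$, and $z^Tw'=c^Tw'$. If $|u|\le2/\epsilon$ and $h\le\epsilon$, then $\chi\ge(3\epsilon-h)/\sqrt2>\epsilon$. The run must therefore reach $|u|>2/\epsilon$.

Put $s_k=|u_{k+1}-u_k|$ and $s_{-1}=0$. The linearized constraints give $z_{k+1}=w(u_k)+(u_{k+1}-u_k)w'(u_k)$. Hence $\|z_{k+1}\|^2=1+s_k^2$ and $h_{k+1}=\eta(s_k)$, where
$$\eta(s)^2=(1-\cos s)^2+(s-\sin s)^2.$$
The derivative of $\eta^2$ is $2s(1-\cos s)$, so $\eta$ is strictly increasing for $s\ge0$. Also $\eta(s)\ge s^2/4$ on $[0,1]$.

Let $S=12\epsilon/\gamma\le1/2$, and suppose that $s_{k-1}\le S<s_k$. Then $h_{k+1}>h_k$, so $f_{k+1}\le f_k-\gamma h_k$. This implies
$$\sqrt{2+s_k^2}-\sqrt{2+s_{k-1}^2}+\gamma\eta(s_{k-1})\le3\epsilon s_k.$$
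If $s_k\le1$, the left side is at least $\gamma s_k^2/4$, which forces $s_k\le S$. If $s_k>1$, it is at least $s_k/5>3\epsilon s_k$. Both cases are impossible. Hence $s_k\le S$ for all $k$, and the bound follows. ∎

Proposition 1 applies to FsARC with $\gamma=\min\{\gamma_h,\gamma_f\}$ in the notation of [19], provided that its restoration procedure is either not called or returns $x_k+n_k$. Under that proviso, FsARC needs $\Omega(\epsilon^{-2})$ iterations in the worst case, whatever matrices and regularisation parameters it uses.

The loss in Theorem 3 is caused by the acceptance test. Uncorrected cubic steps attain the unconstrained rate when the filter compares Lagrangian values, as proposed in [20,22], with a quadratic margin.

**Proposition 2** *Suppose that Assumptions G hold and $\epsilon$ is sufficiently small. The iteration $x_{k+1}=y_k(\bar\tau)$ reaches an $\epsilon$-critical point in $O(\epsilon^{-3/2})$ steps, and for all $j\le k$,*
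$$h_{k+1}\le h_j/2\quad\text{or}\quad\ell_{k+1}\le\ell_j-h_j^2.$$

*Proof* The estimate for full iterates in Lemma 5 does not use the acceptance test, and it gives the iteration bound. If $h_{k+1}>h_j/2$, then (11) and $C_1C_2\ge4(C_1+3)$ give
$$\ell_{k+1}\le V_{k+1}\le V_j-C_1C_2h_{k+1}^2\le\ell_j+(C_1+2)h_j^2-(C_1+3)h_j^2.\qquad∎$$

Table 1: Best worst-case number of accepted steps of the form (3)–(4) under Assumptions G

| Acceptance test | Steps |
|---|---|
| Filter on $(h,f)$, fixed $\gamma>0$, fixed $M$ | $\Theta(\epsilon^{-2})$ |
| Filter on $(h,f)$, $\gamma\le\epsilon^{1/4}$, fixed $M$ | $\Theta(\epsilon^{-7/4})$ |
| Fixed increasing merit function $\Phi(h,f)$, fixed memory | $\Omega(\epsilon^{-7/4})$ |
| Filter on $(h,f)$, $M\ge\epsilon^{-1/2}$ | $\Theta(\epsilon^{-3/2})$ |
| Filter on $(h,\ell)$ as in Proposition 2 | $O(\epsilon^{-3/2})$ |

## 5 Conclusion

We have determined, up to constants, the iteration complexity of uncorrected sequential ARC methods with exact Hessians and $\sigma_k\ge\sigma_{\min}$ on uniformly regular problems. In this class the Maratos effect has a global cost. A filter with a fixed margin has the exponent of steepest descent, and no choice of margin, regularisation parameters, step sizes or bounded memory lowers the exponent below 7/4.

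The $\epsilon^{-7/4}$ lower bound is not claimed for quasi-Newton matrices, watchdog steps, or normal steps shortened independently of the tangential step. Algorithm 1 needs a bound on $L$ and has not been tested numerically. Removing that input, and the logarithmic factor in its number of function values, remains open.
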